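# Pathway selection from integrative analysis of many small studies: upper and lower bounds on the required signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Wang gave a pathway selection theorem for a fixed number of large logistic regression studies. We treat any number $M$ of studies of any size $n\ge2$, with $d$ genes and possibly overlapping pathways. Each study has its own $s$-sparse coefficient vector of bounded norm. The studies form $Q$ known groups, each with an unknown covariate distribution that satisfies moment and nondegeneracy conditions. Given the sparsity and regularity bounds, a new procedure selects exactly the important pathways with probability $1-O(1/d)$ when each of them has one gene whose squared effects sum to a large multiple of

$$\frac{\sqrt{M\log d}+\log d}{n}+Q\,\frac{s\ell}{n}\min\Big(1,\frac{s\ell}{n}\Big),\qquad \ell=\log(dnM).$$

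The first term is necessary for every pathway system covering the genes, when $\log d\le nM$. The second is necessary when the groups have equal size, $2\le s\le nM/(Q\ell)$, and one of at least two pathways is polynomially large and shares no genes. The general procedure takes exponential time. For centered Gaussian covariates with well-conditioned covariance, a polynomial-time version has the same selection guarantee.

*Keywords:* Balancing weights; Gene and pathway; Integrative analysis; Minimax rate; Variable selection

## 1. Introduction

A genomic study usually measures thousands of genes on a few dozen subjects, so investigators often pool studies of the same disease. The effect of a gene may change in size or sign between studies, and many effects are too weak to detect. A pathway is therefore a more realistic target than a full list of genes, because one detectable member establishes its importance.

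Li, Yu and Wang [15] formalized this idea for $M$ logistic regressions with $n$ subjects each. Their Theorem 1 states that a hierarchically penalized likelihood has a local solution that selects the right pathways and estimates the leading gene of each at a rate close to $n^{-1/2}$. It requires fixed $M$, diverging $n$, disjoint pathways, fewer than $n^{1/2}$ important pathways, and leading effects that exceed $n^{-1/2}$ by a power of $n$. The solution is constructed from the unknown leading genes, and the theorem does not say how to recognize it from data. Since $M$ is fixed, it also does not quantify the gain from integration.

Related results cover parts of the problem. The multi-task group lasso selects variables in linear models at squared signal $(M+\log d)/n$ under a coherence condition [18]. Optimal conditions for joint group and element selection in one linear model are given in [17], with a lower bound on every nonzero coefficient. Methods for heterogeneous studies [3,16,20] rely on consistent estimates of the study-specific regressions. For example, the rate-optimal chi-based test of [20] assumes $s^2(M+\log d)^2=o(n)$, where $s$ is the joint sparsity. Bounded $n$ is allowed in [22], but the target there is the support of the mean effect, so effects that cancel across studies are missed. The multi-task results in [4,13] concern shared subspaces and mixtures. The closest optimality results are the group selection threshold $\sqrt{M\log d}+\log d$ in the Gaussian sequence model [2] and the rate $n^{-1/2}+s\log d/n$ for one coefficient in a single study [5,6].

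In this paper we give a selection guarantee for every $M$ and every $n\ge2$. We assume $s$-sparse coefficients of bounded norm and random covariates satisfying moment and nondegeneracy conditions. The studies come from $Q$ known *platforms*, meaning groups that share an unknown covariate distribution. The choice $Q=M$ assumes no sharing. The required squared signal is the sum of a detection term and a confounding term, and we prove lower bounds for both. The bound for the confounding term needs equal platforms and one large pathway. With $Q=1$, two subjects per study suffice, effects may tend to zero, and each study may have $o\{nM/\log(dnM)\}$ effective genes. Pathways can thus be selected when no individual regression can be estimated. To our knowledge, neither this guarantee nor the dependence of the confounding term on $Q$ and $s/n$ was previously known.

Our estimator is not the penalized likelihood estimator of [15], and several of its ingredients are borrowed. Correcting a pilot fit by balancing weights follows [1,10,12]. Redrawing a covariate from its conditional distribution comes from [7]. Products of independent averages within small tasks appear in [13]. The new step is to balance all sparse logistic functions over the *pooled* covariates of a platform. Exchangeability then transfers this balance to each study, without estimating the covariate distribution.

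Section 2 presents the model and the identity behind the method, and Section 3 gives the algorithm. Section 4 contains the upper and lower bounds. Section 5 treats overlapping pathways, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2. A balancing identity for pathway selection

Let $y_{mi}\in\{0,1\}$ be the phenotype of subject $i\le n$ in study $m\le M$, and let $x_{mi}\in\mathbb R^d$, $d\ge2$, be the expression vector. All subjects are independent. Write $\sigma(t)=1/(1+e^{-t})$, $z=(1,x^\top)^\top$, $\theta=(\alpha,\beta^\top)^\top$ and $f_\theta(x)=\sigma(z^\top\theta)$. The model is

$$\Pr(y_{mi}=1\mid x_{mi})=f_{\theta^*_m}(x_{mi}).$$

Platform $q\le Q$ contains $M_q$ studies, whose expression vectors have the unknown distribution $P_q$.

The effects of gene $j$ are $\beta^*_{j\cdot}=(\beta^*_{j1},\dots,\beta^*_{jM})$. The pathways are known nonempty sets $\mathcal G_1,\dots,\mathcal G_K$ of genes, which may overlap. The effective genes and the important pathways are

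$$S=\{j:\beta^*_{j\cdot}\ne0\},\qquad \mathcal P=\{k:\mathcal G_k\cap S\neq\emptyset\}.$$

This is the definition of $\mathcal P$ in [15]. We use the following conditions, for known $A\ge2$ and $1\le s\le d$.

**(C1)** Every $\theta^*_m$ lies in $\Theta=\{\theta:\|\theta\|_2\le A,\ \|\beta\|_0\le s\}$.

**(C2)** Under each $P_q$, $E(v^\top z)^2\ge A^{-2}$ and $E(v^\top z)^4\le A^4$ for all unit vectors $v$ with at most $2s+1$ nonzero entries.

**(C3)** Under each $P_q$, $E\{\operatorname{var}(x_j\mid x_{-j})\}\ge A^{-2}$ for all $j$.

The supports in (C1) may differ between studies. Condition (C3) says that no gene is nearly a function of the others, and it allows nonlinear dependence. Throughout, $c$ and $C$ denote positive constants that depend only on $A$ and may change between occurrences.

Let $x'$ be obtained from $x\sim P_q$ by redrawing $x_j$ independently from its conditional distribution given $x_{-j}$. Define $\psi_j(x)=E\{\operatorname{sign}(x_j-x_j')\mid x\}\in[-1,1]$.

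**Proposition 1.** *Under (C2) and (C3), there is $\kappa\in(0,1)$, depending only on $A$, such that for all $\theta\in\Theta$,*

$$E\{\psi_j(x)f_\theta(x)\}=c_j(\theta)\beta_j\quad\text{with}\quad \kappa\le c_j(\theta)\le A.$$

Thus one bounded weight isolates gene $j$ in all studies of a platform. We do not estimate $\psi_j$. We only look for numbers with the same property on the observed covariates.

## 3. Estimation and computation

Let $\ell=\log(dnM)$ and define

$$\rho^2=\rho_1^2+\rho_2^2,\qquad \rho_1^2=\frac{\sqrt{M\log d}+\log d}{n},\qquad \rho_2^2=Q\,\frac{s\ell}{n}\min\Big(1,\frac{s\ell}{n}\Big).\tag{1}$$

Let $\Theta_0$ consist of the points of $\Theta$ whose coordinates are integer multiples of $\delta=(dnM)^{-2}$. Write $\beta_j[\kappa,A]=\{t\beta_j:\kappa\le t\le A\}$. Whenever a vector is defined below by linear inequalities, we take the solution of least Euclidean norm, or zero if there is none. The tuning constants $C_1,C_2,\dots$ depend only on $A$.

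**The algorithm.**

*Step 1.* Put $r=\max(1,\lfloor n/3\rfloor)$. Split each study into folds $0,1,2$ of sizes $n-2r,r,r$.

*Step 2.* Let $\tilde\theta_m$ minimize $\sum_i\{y_{mi}-f_\theta(x_{mi})\}^2$ over $\Theta_0$, using fold 0. If $n=2$, set $\tilde\theta_m=0$. Let $\tilde\theta_m^{(j)}$ be $\tilde\theta_m$ with the coefficient of gene $j$ set to zero.

*Step 3.* For each platform $q$ and $a\in\{1,2\}$, pool fold $a$ of its studies. The pool has $N_q=rM_q$ subjects. Write $\langle w,f\rangle=N_q^{-1}\sum w_{mi}f(x_{mi})$, summing over the pool, and put $\lambda_q=C_1(s\ell/N_q)^{1/2}$. For each gene $j$, find $w=w^{(j)}\in[-1,1]^{N_q}$ such that

$$\operatorname{dist}\big(\langle w,f_\theta-f_{\theta'}\rangle,\ \beta_j[\kappa,A]\big)\le\lambda_q\|\theta-\theta'\|_2+\lambda_q^2\tag{2}$$

for all $\theta,\theta'\in\Theta_0$ with $\beta_j'=0$.

*Step 4.* Compute

$$u^{(a)}_{jm}=\frac1r\sum_{i\in\text{fold }a}w^{(j)}_{mi}\{y_{mi}-f_{\tilde\theta^{(j)}_m}(x_{mi})\},\qquad T_j=\sum_{m=1}^Mu^{(1)}_{jm}u^{(2)}_{jm}.$$

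*Step 5.* Select $\hat S=\{j:T_j>C_2\rho^2\}$ and $\hat{\mathcal P}=\{k:\mathcal G_k\cap\hat S\ne\emptyset\}$.

*Step 6.* To estimate effects, find for each $(j,m)$ a vector $v\in[-C_3,C_3]^r$ such that, for all $\theta\in\Theta_0$,

$$\Big|\frac1r\sum_{i\in\text{fold }1}v_i(f_\theta-f_{\tilde\theta_m})(x_{mi})-(\beta_j-\tilde\beta_{jm})\Big|\le C_3\Big(\|\theta-\tilde\theta_m\|_2^2+\frac{s\ell}n\Big).\tag{3}$$

Set $\check\beta_{jm}=\tilde\beta_{jm}+r^{-1}\sum_{i\in\text{fold }1}v_i\{y_{mi}-f_{\tilde\theta_m}(x_{mi})\}$ and $\hat\beta_{jm}=\check\beta_{jm}I(j\in\hat S)$.

**Lemma 1.** *Under (C2) and (C3), if $C_1$ and $C_3$ are large enough, all the systems (2) and (3) have solutions with probability at least $1-C/d$.*

The number of inequalities is exponential in $s\ell$. For Gaussian covariates, Steps 2 and 3 can be replaced by $M$ convex programs and $2Qd$ quadratic programs of polynomial size.

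*Step 2′.* On fold 0, minimize the average negative log-likelihood plus $C_5(\ell/n)^{1/2}\|\theta\|_1$ over $\|\theta\|_2\le A$. Keep the intercept and the $s$ gene coefficients of largest magnitude, and round toward zero to obtain $\tilde\theta_m\in\Theta_0$. If $n=2$, set $\tilde\theta_m=0$.

*Step 3′.* Let $X\in\mathbb R^{N_q\times d}$ be the matrix of a pool, and let $e_j$ be the $j$th coordinate vector. As in [12], find $\omega$ with $\|X^\top\omega/N_q-e_j\|_\infty\le C_6(\ell/N_q)^{1/2}$. Take $w^{(j)}=\tanh(\omega)$ coordinatewise.

## 4. Theoretical properties

The bounds below hold for finite samples. Consistency refers to $d\to\infty$, with $n$ and $M$ varying arbitrarily.

### 4.1. Pathway selection consistency

The signal condition is the following.

**(C4)** Every pathway in $\mathcal P$ contains a gene with $\|\beta^*_{j\cdot}\|_2\ge C_4\rho$.

Fix one such gene in each important pathway and call it leading. Let $J$ index the effects of the leading genes in all studies, and put $K^*=M|\mathcal P|$.

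**Theorem 1.** *There are constants $C_1,\dots,C_4$, depending only on $A$, for which the following holds for all $n\ge2$ and $M\ge1$. Under (C1)–(C3), with probability at least $1-C/d$,*

$$\{j:\|\beta^*_{j\cdot}\|_2\ge C_4\rho\}\subset\hat S\subset S.\tag{4}$$

*If (C4) also holds, then*

*(a) $\hat{\mathcal P}=\mathcal P$ with probability at least $1-C/d$;*

*(b) for every $t>0$, with probability at least $1-C/d-2K^*e^{-t}$,*

$$\|\hat\beta_J-\beta^*_J\|_\infty\le C\{(t/n)^{1/2}+s\ell/n\}.$$

**Proposition 2.** *Suppose that $n\ge2$, (C1) holds, and $P_q=N(0,\Sigma_q)$, where the unknown $\Sigma_q$ have eigenvalues in $[A^{-2},A^2/2]$. With Steps 2′ and 3′ and suitable constants, (4) holds with probability at least $1-C/d$. Hence (a) holds under (C4).*

**Remark 1.** The signal in [15] is $B=\frac12\min_{k\in\mathcal P}\max_{j\in\mathcal G_k}\|\beta^*_{j\cdot}\|_1$. Condition (C4) holds when $2B\ge C_4\sqrt M\rho$. Suppose that $M$ is fixed, $s\le n^{\alpha}$ with $\alpha<1/2$, and $\log d=n^{o(1)}$. Then a large multiple of $(\log d/n)^{1/2}$ suffices for $B$, whereas [15] assumes $B\asymp n^{-\alpha_B}$ with $\alpha_B<1/2$. With $t=\log n$, part (b) gives the rate $(\log n/n)^{1/2}$ in place of $n^{-\gamma}$, $\gamma<1/2$. For fixed $M$, rates of this kind also follow from debiasing under other design conditions [6,9]. The main advance is part (a) for general $M$.

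**Remark 2.** The required root mean square effect is of order $\rho/\sqrt M$. It tends to zero exactly when $Qs\ell=o(nM)$, so sparsity is limited by the average sample size of a platform and may far exceed $n$. Up to logarithms, $\rho\asymp\rho_1$ holds for $s\lesssim\max(n^{1/2}M^{1/4},M^{1/2})$ when $Q=1$, and for $s\lesssim n^{1/2}M^{-1/4}$ when $Q=M$.

### 4.2. Necessity of the signal condition

Fix the pathways and platforms, and let

$$\mathcal R(t)=\inf_{\hat{\mathcal P}}\ \sup\ \Pr(\hat{\mathcal P}\ne\mathcal P).$$

The infimum is over all selection rules. The supremum is over models satisfying (C1)–(C3) in which every important pathway has a gene with $\|\beta^*_{j\cdot}\|_1\ge\sqrt M\,t$. Such a gene also has $\|\beta^*_{j\cdot}\|_2\ge t$, so lower bounds on $\mathcal R$ apply to both measures of signal. Theorem 1 gives $\mathcal R(C_4\rho)\le C/d$ for $n\geq2$.

**Theorem 2.** *(c) Suppose that every gene belongs to a pathway. If $\log d\le nM$, then $\mathcal R(\rho_1/2)\ge\frac12-d^{-3/8}$. If $n=1$, then $\mathcal R(A\sqrt M)\ge\frac12$ for every $M$.*

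*(d) Suppose that the platforms have equal size, $K\ge2$, and one pathway has $G\ge(Ms)^3$ genes, none shared with another pathway. If $2\le s\le nM/(Q\log G)$, then*

$$\mathcal R(\bar\rho_2/102)\ge\tfrac12-G^{-1/12},\qquad \bar\rho_2^{\,2}=Q\,\frac{s\log G}n\min\Big(1,\frac{s\log G}n\Big).$$

Suppose that the pathways cover the genes, $n\ge2$ and $\log d\le nM$. Theorems 1 and 2 then show that $\rho$ is the minimax order of the required signal in two cases:

- for every pathway system, when $\rho_2=O(\rho_1)$;
- throughout the range in (d), when $\ell=O(\log G)$.

In both cases the minimax order for $B$ is $\sqrt M\rho$. Part (c) also shows that $n\ge2$ cannot be relaxed.

**Remark 3.** Our conditions are not nested with those of [15], which takes the design as fixed and does not restrict the number of non-leading effective genes. However, equation (A.13) of that paper uses $X_J\beta_J^*$ in place of $X\beta^*$. Its proof as written therefore covers the case where only the leading genes are effective, and then one may take $s=|\mathcal P|$. Some restriction on the other genes is unavoidable. Take $M=1$, $G=n^3$ and $s=\lfloor n/\log G\rfloor$ in (d). There are at most two important pathways and their leading effects are bounded away from zero, yet no rule is consistent.

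### 4.3. Gene selection consistency

Gene selection needs a signal condition on every effective gene. Unlike Theorem 2 of [15], the next result needs no irrepresentable condition.

**Corollary 1.** *Assume (C1)–(C3) and $n\ge2$. Let $h=C_7\{(\ell/n)^{1/2}+s\ell/n\}$ with $C_7$ large enough. With probability at least $1-C/d$:*

*(e) if $\|\beta^*_{j\cdot}\|_2\ge C_4\rho$ for all $j\in S$, then $\hat S=S$;*

*(f) if every nonzero $\beta^*_{jm}$ exceeds $2h$ in magnitude, then $\{(j,m):|\check\beta_{jm}|>h\}$ is the support of $\beta^*$.*

## 5. Pathway overlap

For overlapping pathways, [15] distinguishes three types and leaves their theory open. A pathway may have an effective gene of its own, only shared effective genes, or no effective gene. Let $\mathcal G_k^\circ$ be the set of genes that belong only to pathway $k$. The type is determined by which of $\mathcal G_k\cap S$ and $\mathcal G_k^\circ\cap S$ are empty.

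Assume (C1)–(C3) and $n\ge2$, and suppose that each of these sets, when nonempty, contains a gene with $\|\beta^*_{j\cdot}\|_2\ge C_4\rho$. On the event (4), replacing $S$ by $\hat S$ does not change which sets are empty. Our procedure therefore identifies the types of all pathways with probability at least $1-C/d$. It needs no restriction on the overlap and no rule for dividing a shared effect among pathways.

## 6. Discussion

The two terms in (1) reflect different obstacles. The first is the cost of detecting effects of unknown signs. The second arises because many weak genes of an important pathway can imitate one gene of an unimportant pathway. This cost is paid once per platform, which quantifies the benefit of a shared covariate distribution.

Several questions remain. When all pathways are small and $\rho_2\gg\rho_1$, our bounds leave a gap. We do not have a polynomial-time procedure under (C1)–(C3) alone. The construction for Theorem 2(d) is not Gaussian, so it does not establish the necessity of $\rho_2$ within the class of Proposition 2. Finally, the tuning uses $s$ and $A$, and we have not studied its numerical performance.

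## Appendix. Proofs

Put $p=A^{-8}/16$ and $H=8A^6$. By (C2) and Chebyshev's inequality,

$$\Pr(|z^\top\theta|>H)\le A^4/H^2=p/4,\qquad\theta\in\Theta.\tag{A.1}$$

For $v$ as in (C2), the Paley–Zygmund inequality gives $\Pr\{|v^\top z|\ge1/(2A)\}\ge p$. Apply this in the direction $\theta-\theta'$, use (A.1) twice, and note that $\sigma'\ge\sigma'(H)$ on $[-H,H]$. Together with $\sigma'\le1/4$, this yields

$$c\|\theta-\theta'\|_2^2\le E(f_\theta-f_{\theta'})^2\le A^2\|\theta-\theta'\|_2^2,\qquad\theta,\theta'\in\Theta.\tag{A.2}$$

We have $r\ge n/5$ and $|\Theta_0|\le d^s(2A/\delta+1)^{s+1}\le e^{Cs\ell}$. Call an event *typical* if its failure probability is at most $Ce^{-C's\ell}$, where $C'$ is large enough that a union bound over pairs in $\Theta_0$, genes, studies and pools costs at most $C/d$. By Bernstein's inequality, the average $\bar g$ of $N$ independent copies of $g$, with $|g|\le C$ and $Eg^2\le Ch^2$, typically satisfies

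$$|\bar g-Eg|\le C\{h(s\ell/N)^{1/2}+s\ell/N\}.\tag{A.3}$$

We also use the standard Gaussian covariance identity. If $W,W^\circ$ are independent $N(0,\Gamma)$ and $W_t=tW+(1-t^2)^{1/2}W^\circ$, then smooth functions $g,h$ with bounded gradients satisfy

$$\operatorname{cov}\{g(W),h(W)\}=\int_0^1E\{\nabla g(W_t)^\top\Gamma\,\nabla h(W)\}\,dt.\tag{A.4}$$

**Proof of Proposition 1.** Given $x_{-j}$, the pair $(x,x')$ is exchangeable. With $z'=(1,x'^\top)^\top$, it follows that

$$E(\psi_jf_\theta)=\tfrac12E\big[\operatorname{sign}(x_j-x_j')\{f_\theta(x)-f_\theta(x')\}\big]=c_j(\theta)\beta_j,$$

where

$$c_j(\theta)=\tfrac12E\Big[|x_j-x_j'|\int_0^1\sigma'\{tz^\top\theta+(1-t)z'^\top\theta\}\,dt\Big]\le A/4.$$

We have $E(x_j-x_j')^2\ge2A^{-2}$ and $E(x_j-x_j')^4\le16A^4$. The Paley–Zygmund inequality gives $\Pr(|x_j-x_j'|\ge1/A)\ge p$. Let $\mathcal E_\theta=\{|z^\top\theta|\le H,\ |z'^\top\theta|\le H\}$. By (A.1),

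$$E\{|x_j-x_j'|I(\mathcal E_\theta)\}\ge p/(2A).\tag{A.5}$$

Hence $c_j(\theta)\ge p\,\sigma'(H)/(4A)$. ∎

**Proof of Lemma 1.** For (2), take $w_{mi}=\psi_j(x_{mi})$. If $\beta_j'=0$, Proposition 1 gives $E\{\psi_j(f_\theta-f_{\theta'})\}\in\beta_j[\kappa,A]$. Now apply (A.2), (A.3) and a union bound.

For (3), condition on fold 0 and write $\tilde\theta=\tilde\theta_m$. Define

$$\phi(x)=E\{\operatorname{sign}(x_j-x_j')I(\mathcal E_{\tilde\theta})\mid x\}.$$

Exchangeability and (A.5) give $E(\phi\mid x_{-j})=0$ and $E(\phi x_j)\ge p/(4A)$. Also, $\phi(x)=0$ when $|z^\top\tilde\theta|>H$. We divide by the fitted variance, as in [9], and obtain a bounded function

$$v(x)=\frac{\phi(x)}{\sigma'(z^\top\tilde\theta)\,E(\phi x_j)},\qquad |v|\le C.$$

It satisfies $E\{v\,\sigma'(z^\top\tilde\theta)z^\top(\theta-\tilde\theta)\}=\beta_j-\tilde\beta_j$. Taylor's theorem and (C2) then give

$$|E\{v(f_\theta-f_{\tilde\theta})\}-(\beta_j-\tilde\beta_j)|\le C\|\theta-\tilde\theta\|_2^2.$$

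By (A.2) and (A.3), the sampling error is typically at most $C(\|\theta-\tilde\theta\|_2^2+s\ell/n)$. After a union bound, $v_i=v(x_{mi})$ solves (3). ∎

**Proof of Theorem 1.** We show that, with probability at least $1-C/d$,

$$c\|\beta^*_{j\cdot}\|_2^2-C\rho^2\le T_j\le C\|\beta^*_{j\cdot}\|_2^2+C\rho^2\quad\text{for all }j.\tag{A.6}$$

We also show that, outside one event of probability at most $C/d$, each inequality

$$|\check\beta_{jm}-\beta^*_{jm}|\le C\{(t/n)^{1/2}+s\ell/n\}\tag{A.7}$$

fails with probability at most $2e^{-t}$. Choosing first $C_2$ and then $C_4$ large, (A.6) gives (4) and (a). A union bound over $J$ gives (b).

It suffices to treat $\theta_m^*\in\Theta_0$. Rounding every $\theta^*_m$ toward zero changes the law of the data by at most $nMA\delta\sqrt{s+1}/4\le A/d$ in total variation. It changes each coefficient by at most $\delta\le\ell/n$ and each $\|\beta^*_{j\cdot}\|_2$ by at most $\sqrt M\delta\le\rho$. These changes affect only the constants.

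*[1] The pilot fits.* Let $\varepsilon=\min\{1,(s\ell/n)^{1/2}\}$. We claim that, with probability at least $1-C/d$,

$$\max_m\|\tilde\theta_m-\theta^*_m\|_2\le C\varepsilon.\tag{A.8}$$

The left side is at most $2A$, which settles the cases $n=2$ and $s\ell\ge n$. Otherwise, fold 0 has size $n_0\ge n/3$. For $\theta\in\Theta_0$, let $D=(y-f_\theta)^2-(y-f_{\theta^*_m})^2$ and $\Delta^2=E(f_\theta-f_{\theta^*_m})^2$. Then $|D|\le1$, $ED=\Delta^2$ and $ED^2\le4\Delta^2$. By Bernstein's inequality, the average of $D$ is nonpositive with probability at most $\exp(-n_0\Delta^2/10)$. A union bound and (A.2) prove (A.8).

*[2] Transfer from the pool to the studies.* List the covariates of each pool in an independent, uniformly random order, without study labels. Let $\mathcal F$ be generated by these lists and the fold 0 data. The least-norm solution of (2) is equivariant under permutations, so the weight at each list position is $\mathcal F$-measurable. The covariates in a pool are i.i.d. Hence, given $\mathcal F$, the map $\pi$ from subjects to list positions is a uniform permutation, independently across pools.

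We work on the $\mathcal F$-measurable event where (2) and (A.8) hold. Fix $j$ and write $u^{(a)}=(u^{(a)}_{jm})_{m\le M}=\mu^{(a)}+\xi^{(a)}$, where

$$\mu^{(a)}_m=E(u^{(a)}_{jm}\mid\mathcal F)=\langle w^{(j)},f_{\theta^*_m}-f_{\tilde\theta_m^{(j)}}\rangle.$$

The last average is over the whole pool. For a study $m$ on platform $q$, we claim that

$$\mu_m^{(a)}=c_m^{(a)}\beta^*_{jm}+e_m^{(a)},\qquad \kappa/2\le c_m^{(a)}\le2A,\qquad|e^{(a)}_m|\le C\lambda_q\varepsilon.\tag{A.9}$$

If $\lambda_q\le\kappa/2$, then $\lambda_q\le C\varepsilon$. Apply (2) with $\|\theta^*_m-\tilde\theta_m^{(j)}\|_2\le C\varepsilon+|\beta^*_{jm}|$, and absorb the term $\lambda_q|\beta^*_{jm}|$ into $c_m^{(a)}\beta^*_{jm}$. If $\lambda_q>\kappa/2$, then $\lambda_q\varepsilon\ge c$. In that case (A.9) holds with $c_m^{(a)}=\kappa$, because $|\mu_m^{(a)}|\le1$ and $|\beta^*_{jm}|\le A$. Summing over studies gives

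$$\|e^{(a)}\|_2^2\le C\varepsilon^2\sum_{q=1}^QM_q\frac{s\ell}{rM_q}\le C\rho_2^2.\tag{A.10}$$

*[3] The noise.* We use a weighted form of Maurey's martingale argument [19]. Let $F(\pi)=\sum_ig_i\{\pi(i)\}$ with $|g_i|\le b_i$, ordered so that $b_1\ge b_2\ge\cdots$. Reveal $\pi(1),\pi(2),\dots$ in turn. The completions of two possible values of $\pi(i)$ are matched by a transposition involving $i$ and one later index. The two conditional means of $F$ therefore differ by at most $4b_i$. Hoeffding's lemma gives $E\exp(F-EF)\le\exp(2\sum_i b_i^2)$.

Fix $v\in\mathbb R^M$. Given $\mathcal F$ and the permutations, the conditional mean of $v^\top u^{(a)}$ is a sum over pools of functions of this form, with $b_i=|v_m|/r$ for each subject in study $m$. The independent binary responses contribute a further factor of at most $\exp\{\|v\|_2^2/(8r)\}$ to the moment generating function. Thus

$$E\{\exp(v^\top\xi^{(a)})\mid\mathcal F\}\le\exp(\tau^2\|v\|_2^2/2),\qquad\tau^2=5/r.\tag{A.11}$$

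Given $\mathcal F$, the vectors $\xi^{(1)}$ and $\xi^{(2)}$ are independent. Let $g\sim N(0,I_M)$ be independent of both. For $|t|\tau^2\le1/2$, two applications of (A.11) give, conditionally on $\mathcal F$,

$$Ee^{t\xi^{(1)\top}\xi^{(2)}}\le Ee^{t^2\tau^2\|\xi^{(2)}\|_2^2/2}=Ee^{t\tau g^\top\xi^{(2)}}\le(1-t^2\tau^4)^{-M/2}\le e^{Mt^2\tau^4}.$$

Apply Chernoff's bound with $|t|\tau^2=\min\{1/2,(\log d/M)^{1/2}\}$, and apply (A.11) to the cross terms. With conditional probability at least $1-6d^{-2}$,

$$|\xi^{(1)\top}\xi^{(2)}|\le C\rho_1^2,\qquad|\mu^{(a)\top}\xi^{(3-a)}|\le C\rho_1\|\mu^{(a)}\|_2\quad(a=1,2).$$

Together with (A.9) and (A.10), this gives

$$\Big|T_j-\sum_mc_m^{(1)}c_m^{(2)}(\beta^*_{jm})^2\Big|\le C\rho\|\beta^*_{j\cdot}\|_2+C\rho^2.$$

Young's inequality and a union bound over $j$ prove (A.6).

*[4] The effects.* Condition on fold 0 and all covariates, and work on the event where (3) and (A.8) hold. Taking $\theta=\theta_m^*$ in (3) gives

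$$\Big|\check\beta_{jm}-\beta^*_{jm}-\frac1r\sum_iv_i\{y_{mi}-f_{\theta^*_m}(x_{mi})\}\Big|\le Cs\ell/n.$$

Since $|v_i|\le C_3$, Hoeffding's inequality proves (A.7). ∎

**Proof of Proposition 2.** The eigenvalue bounds imply (C3). They also imply (C2) for all unit vectors, so (A.2) holds on the whole ball $\|\theta\|_2\le A$. The proof of (4) uses only (A.8), (2) and permutation equivariance of the weights. The new weights are equivariant, so we verify the other two properties, again with $\theta_m^*\in\Theta_0$.

*[1] The pilot fits.* We follow the convexity argument of [21], and may assume $n\ge3$. Let $\mathcal L$ be the average negative log-likelihood of study $m$ on fold 0. Put $\lambda=C_5(\ell/n)^{1/2}$, and for a fixed $R>0$ let

$$D_R=\sup_{\|h\|_1\le R}|(\mathcal L-E\mathcal L)(\theta_m^*+h)-(\mathcal L-E\mathcal L)(\theta_m^*)|.$$

The loss is 1-Lipschitz in the linear predictor. Symmetrization and the contraction inequality [14, Theorem 4.12] give, for $t>0$ and independent random signs $\epsilon_i$,

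$$Ee^{tD_R}\le E\exp\Big(4tR\Big\|n_0^{-1}\sum_i\epsilon_iz_i\Big\|_\infty\Big)\le2(d+1)e^{8t^2R^2A^2/n_0}.$$

For large $C_5$, therefore, $D_R\le\lambda R/2$ with probability at least $1-1/(dM)$.

By Pinsker's inequality and (A.2), $E\mathcal L(\theta_m^*+h)-E\mathcal L(\theta_m^*)\ge c_1\|h\|_2^2$ on the ball, where $c_1>0$ depends only on $A$. Take $R=8\lambda(s+1)/c_1$. Let $\hat h$ be the error of the minimizer, and put $h=\min(1,R/\|\hat h\|_1)\hat h$. By convexity, the penalized objective at $\theta^*_m+h$ is at most its value at $\theta_m^*$. Hence

$$c_1\|h\|_2^2+\lambda\|h\|_1\le2\lambda\sqrt{s+1}\,\|h\|_2+\lambda R/2\le\tfrac12c_1\|h\|_2^2+\tfrac34\lambda R.$$

It follows that $\|h\|_1<R$, so $h=\hat h$ and $\|\hat h\|_2^2\le Cs\ell/n$. Keeping the $s$ largest coefficients at most doubles the error, and rounding adds at most $\delta\sqrt{s+1}$. Since the error is also at most $2A$, (A.8) follows.

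*[2] The weights.* Fix a pool and a gene, and write $N=N_q$ and $\eta=(s\ell/N)^{1/2}$. If $\eta$ exceeds a small constant, then $\lambda_q^2\ge1+A$ for large $C_1$, and every $w\in[-1,1]^N$ satisfies (2). We may thus assume that $\eta$ is small.

Apply Bernstein's inequality for subexponential variables to the candidate $X\Sigma_q^{-1}e_j$, together with chi-squared tail bounds. It follows that typically Step 3′ is feasible and

$$\|\omega\|_2^2\le2A^2N,\qquad\|X(\beta-\beta')\|_2^2\le A^2N\|\beta-\beta'\|_2^2\quad(\theta,\theta'\in\Theta_0).\tag{A.12}$$

The least-norm solution lies in the column space of $X$. Hence $\omega=Xu$, where $u$ can be chosen as a function of $X^\top X$. Feasibility and (A.12) also depend only on $X^\top X$, and we condition on this matrix.

Fix $\theta,\theta'\in\Theta_0$ with $\beta_j'=0$. Put $Y=X(u,\beta,\beta')\in\mathbb R^{N\times3}$ and $\Gamma=Y^\top Y/N$. The conditional law of $Y$ is invariant under left multiplication by orthogonal matrices. We may therefore represent it as $Y=Z(Z^\top Z/N)^{-1/2}\Gamma^{1/2}$, where $Z$ is an $N\times3$ standard Gaussian matrix. The rows of $\tilde Y=Z\Gamma^{1/2}$ are i.i.d. $N(0,\Gamma)$.

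The singular values of $Z$ lie within $\sqrt3+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [8]. Thus, typically,

$$\|(Y-\tilde Y)v\|_2\le C\eta\|Yv\|_2\quad\text{for all }v\in\mathbb R^3.\tag{A.13}$$

Let $F(y)=\tanh(y_1)\{\sigma(\alpha+y_2)-\sigma(\alpha'+y_3)\}$ and $\Delta(y)=\alpha-\alpha'+y_2-y_3$. The average of $F$ over the rows of $Y$ is $\langle w,f_\theta-f_{\theta'}\rangle$. Moreover, $|F|\le\min(1,|\Delta|)$ and

$$|F(y)-F(\tilde y)|\le|\Delta(y)|\,(|y_1-\tilde y_1|+|y_3-\tilde y_3|)+|\Delta(y)-\Delta(\tilde y)|.$$

By the Cauchy–Schwarz inequality, (A.12) and (A.13), replacing $Y$ by $\tilde Y$ changes the average by at most $C\eta\|\theta-\theta'\|_2$. By (A.3), the new average is typically within $C(\eta\|\theta-\theta'\|_2+\eta^2)$ of $EF(W)$, where $W\sim N(0,\Gamma)$.

Since $E\tanh(W_1)=0$, (A.4) gives $EF(W)=D\Gamma_{12}-D'\Gamma_{13}$, where

$$D=\int_0^1E\big[\tanh'\{(W_t)_1\}\,\sigma'(\alpha+W_2)\big]dt$$

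and $D'$ has $\alpha'+W_3$ in place of $\alpha+W_2$. Here the numerical subscripts denote coordinates. The arguments have bounded second moments, so $\kappa\le D\le1/4$ after decreasing $\kappa$ if necessary. Also, $|D-D'|\le E|\Delta(W)|\le C\|\theta-\theta'\|_2$.

With $h=X^\top\omega/N-e_j$, we have $\Gamma_{12}=\beta_j+h^\top\beta$ and $\Gamma_{13}=h^\top\beta'$. Therefore

$$|EF(W)-D\beta_j|\le\|h\|_\infty\sqrt{2s}\,\|D\beta-D'\beta'\|_2\le C\eta\|\theta-\theta'\|_2.$$

A union bound proves (2) for large $C_1$. ∎

**Proof of Theorem 2.** In each part we compare one model with a mixture of models whose sets $\mathcal P$ all differ from its own. If $\chi^2$ is the chi-squared divergence of the mixture from that model, every rule has maximal error at least $\frac12-\frac14\sqrt{\chi^2}$. All intercepts are zero.

*Part (c).* Let $P_q=N(0,I)$, and let the single model have $\beta^*=0$. For the mixture, draw a gene $j$ uniformly and set $\beta^*_{jm}=b\epsilon_m$, with independent random signs $\epsilon_m$. All other effects are zero. Take

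$$b^2=n^{-1}\max\{(\log d/M)^{1/2},\ \log d/M\}\le1,$$

so that $\sqrt Mb\ge\rho_1/2$. The likelihood ratio of one observation is $1+(2y-1)\epsilon_m\tanh(bx_j/2)$. Put $\vartheta=E\tanh^2(bx_j/2)\le b^2/4$. Ratios for different genes have cross moment one, and so

$$\chi^2=\frac1d\Big[\Big\{\frac{(1+\vartheta)^n+(1-\vartheta)^n}2\Big\}^M-1\Big]\le\frac{\cosh^M(n\vartheta)}d\le d^{-3/4}.$$

The last step uses $\log\cosh t\le\min(t^2/2,t)$ for $t\ge0$. When $n=1$, the equality gives $\chi^2=0$ for every $b$, including $b=A$.

*Part (d).* The construction extends the hidden-correlation idea of [5] to several logistic studies that must have exactly the same covariate distribution.

*[1] Parameters.* Let gene 2 belong to the large pathway and gene 1 to another pathway. Put $M_0=M/Q$, $s_0=s-1$, $h=s_0\log G/n$ and $\nu=\lceil h\rceil\le M_0$. Divide each platform into $\lfloor M_0/\nu\rfloor$ blocks, each containing between $\nu$ and $2\nu$ studies. With $c_0=1/18$, define the positive numbers

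$$k_0=s_0\lfloor M_0/\nu\rfloor,\qquad\gamma=\Big(\frac{c_0\log G}{nM_0}\Big)^{1/2},\qquad\zeta=\Big(\frac{c_0\log G}{n\nu}\Big)^{1/2},\qquad b_0=s_0\zeta\gamma.$$

Then $s_0\zeta^2$, $k_0\gamma^2$ and $b_0$ are at most $c_0$. Since $\nu\le2\max(1,h)$ and $s_0\ge s/2$,

$$Mb_0^2=c_0^2Qh^2/\nu\ge c_0^2\bar\rho_2^{\,2}/8.\tag{A.14}$$

*[2] The mixture.* Independently for each platform, draw a uniform $k_0$-subset $U$ of the $G-1$ genes of the large pathway other than gene 2. Split it at random into sets $U_\iota$ of size $s_0$, one for each block $\iota$. Let $x_1,x_2$ be random signs and let $g_l$, $l\ge3$, be standard normal, all independent. Set

$$x_l=g_l+\gamma x_1I(l\in U),\qquad l\ge3.$$

A study in block $\iota$ has success probability

$$f_U(x)=\sigma\Big(b_0x_2+\zeta\sum_{l\in U_\iota}x_l\Big)=\sigma\Big\{b_0(x_1+x_2)+\zeta\sum_{l\in U_\iota}g_l\Big\}.$$

Only the large pathway is important, and $\|\beta^*_{2\cdot}\|_1=Mb_0$.

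Condition (C1) is immediate. The vector $z^\circ=(1,x_1,x_2,g_3,\dots,g_d)^\top$ satisfies $E(v^\top z^\circ)^2=1$ and $E(v^\top z^\circ)^4\le3$ for unit $v$. We have $z=(I+V)z^\circ$ with $\|V\|_{\rm op}=\gamma\sqrt{k_0}\le1/4$, which gives (C2). For $l\ge2$, $\operatorname{var}(x_l\mid x_{-l})=1$. Finally, $E(x_1\mid x_{-1})=\tanh(\gamma\sum_{l\in U}x_l)$ has second moment at most $c_0+c_0^2$. This gives (C3).

*[3] The single model.* Let $F(t)=E\sigma(t+\zeta\sqrt{s_0}\,g)$ with $g\sim N(0,1)$, and define $b_1$ by $\sigma(2b_1)=F(2b_0)$. Since $F(-t)=1-F(t)$,

$$f_1(x):=\sigma\{b_1(x_1+x_2)\}=F\{b_0(x_1+x_2)\}\quad\text{for }x_1,x_2\in\{-1,1\}.\tag{A.15}$$

The bound $\sigma'(t)\ge(1-t^2/4)/4$ gives $1/8\le F'\le1/4$ on $[0,2b_0]$. Hence $b_0/2\le b_1\le1$ and $f_1(1-f_1)\ge1/8$.

The single model uses $z=z^\circ$ and success probability $f_1$ in every study. It satisfies (C1)–(C3), and the pathways containing gene 1 are now important. By (A.14), $\sqrt M\min(b_0,b_1)\ge\bar\rho_2/102$, so all the models belong to the required class.

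*[4] The divergence.* Let $L_U$ be the likelihood ratio of one observation in block $\iota$ relative to the single model. Its covariate factor is $\exp(\gamma x_1\sum_{l\in U}x_l-k_0\gamma^2/2)$. For two draws $U,U'$, summing over $y$ and completing the square give

$$E(L_UL_{U'})=e^{\gamma^2|U\cap U'|}\,\tilde E\Big\{1+\frac{(f_U-f_1)(f_{U'}-f_1)}{f_1(1-f_1)}\Big\}.$$

Under $\tilde E$, the covariates are $x_l=g_l+\gamma x_1\{I(l\in U)+I(l\in U')\}$ for $l\ge3$.

Condition on $(x_1,x_2)$. By (A.15), the mean of $f_U$ differs from $f_1$ by at most $\zeta\gamma|U_\iota\cap U'|/4$. The mean of $f_{U'}$ differs from $f_1$ by at most $\zeta\gamma s_0/4$. By (A.4), their covariance is at most $\zeta^2|U_\iota\cap U'_\iota|/16$. Since $s_0\gamma^2\le1$ and $f_1(1-f_1)\ge1/8$,

$$E(L_UL_{U'})\le\exp\big(\gamma^2|U\cap U'|+\zeta^2|U_\iota\cap U'|\big).$$

The product over the observations of a platform is at most

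$$\exp\{(nM_0\gamma^2+2n\nu\zeta^2)|U\cap U'|\}=G^{|U\cap U'|/6}.$$

The variable $|U\cap U'|$ is hypergeometric. Its exponential moments are at most those of the binomial distribution with parameters $k_0$ and $k_0/(G-1)$ [11, Theorem 4]. The platforms are independent and $Qk_0^2\le(Ms)^2\le G^{2/3}$. Consequently,

$$1+\chi^2\le\exp(2Qk_0^2G^{-5/6})\le\exp(2G^{-1/6})\le1+7G^{-1/6},$$

which proves (d). ∎

**Proof of Corollary 1.** Part (e) follows from (4). For (f), take $t=2\ell$ in (A.7) and use a union bound over the $dM$ coefficients. Then $\max_{j,m}|\check\beta_{jm}-\beta^*_{jm}|\le h$ with probability at least $1-C/d$. ∎
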